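\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\title{Equity Allocation and Portfolio Selection in Insurance:\\ Exact Ruin Constraints and Dependent Claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\begin{document}
\maketitle
\thispagestyle{empty}

\begin{abstract}
\noindent
We study Taflin's discrete time model of a reinsurance holding that allocates equity to its subsidiaries and selects their portfolios. The original non-linear model, with exact constraints on the ruin and non-solvency probabilities, is shown to have an optimal non-randomized strategy when the market is finite and the dividends satisfy mild conditions. The filtration and the dependence between claims are arbitrary, and first moments suffice. For the quadratic model, the only one for which existence had been asserted, all independence hypotheses are replaced by the absence of a risk-free portfolio. Both results allow constraints conditional on current information. They come from a necessary and sufficient condition for existence, which rests on a Fatou lemma for adapted processes. \\

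\noindent {\bf Classifications JEL:} C6, G11, G22, G32
\end{abstract}

\section{Introduction}
\label{Intro}
A reinsurance holding $H$ owns subsidiaries $S^{(1)},\ldots,S^{(\aleph)}.$ At finitely many dates, knowing the claims observed so far, it decides how much business each subsidiary writes and how much equity each one holds. A subsidiary that misses its solvency margin stops writing. Taflin \cite{T} posed the following problem: \emph{maximize the expected final result of $H,$ subject to market limits, to lower bounds on the annual return on equity (ROE), and to upper bounds on the probabilities of ruin of $H$ and of non-solvency of each subsidiary.}

This {\em non-linear model} is left unsolved in \cite{T}. The main theorem there, Theorem 2.5,\footnote{All references to \cite{T} are to the preprint of July 1999.} concerns the {\em quadratic model}, where the probability constraints are replaced by stronger bounds on means and variances. It assumes that the final result of a contract is independent of the past, of the other underwriting years and of the other subsidiaries. Underwriting cycles are thereby excluded, and so are catastrophes that hit several subsidiaries.

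This paper has three aims. The first is to prove existence for the non-linear model itself (Theorem \ref{ThN}). We need a finite market, but no independence, no densities and no second moments. The second is to remove the independence hypotheses from the quadratic model (Theorem \ref{ThQ}). There the market may be unlimited, and the only hypothesis on the claims is that no non-zero portfolio has certain and non-negative annual results. The third is to characterize existence in both models (Theorem \ref{ThC}): there is a solution if and only if some maximizing sequence is bounded in probability and has uniformly integrable aggregate results. Throughout, the ROE and the solvency probabilities may also be constrained conditionally on the information available at each date.

We do not use Theorem 2.5 of \cite{T}. Its proof passes from convergence in distribution to convergence in $L^1,$ which is not valid, and Proposition \ref{PrE} shows that the statement needs amendment in four places. In particular, we ask the data to be continuous path by path, where \cite{T} asks for continuity in distribution. The amended statement is a special case of Theorem \ref{ThL}.

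The difficulty is that the admissible set is in general neither convex nor compact. Weak limits and convex combinations of strategies need not respect the ruin constraints or the rule for ceasing business. We build instead a limit that is, for almost every $\omega,$ a cluster point of the given sequence, along a subsequence chosen date by date. The conditional expectations of the constraint functions are carried along, and their cluster point is chosen to be a supermartingale (Theorem \ref{ThF}). This preserves all constraints at once.

We know of no later existence theorem for either model. A convex case with one subsidiary is treated in \cite{T2}, and a related reinsurance problem with a convex risk constraint is studied numerically in \cite{LMT}. Non-convex dynamic programming on a general filtration \cite{Ev,PPR} gives optimal strategies for a single expected criterion, without constraints on other expectations. Dynamic chance constraints have been treated for continuous distributions, through weak semicontinuity \cite{GHP}, and for Markov decision processes, with randomized policies \cite{Sch1,Sch2}. Randomization can be removed for finitely many criteria when the initial law and the transitions are atomless \cite{FP}. Our filtration may mix atoms and diffuse parts, as it does when a year can be free of claims. Moreover, a conditional constraint amounts in general to infinitely many scalar ones.

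Several of our tools are borrowed. Fatou's lemma in several dimensions is due to Schmeidler \cite{S}, with extensions by Artstein \cite{A1} and Balder \cite{B}. Its version for conditional expectations is due to Babaei, Evstigneev and Schenk-Hopp\'e \cite{BES}; see also \cite{A2}. Lemma \ref{LemF} is a variant of that version, proved here for completeness. Random subsequences are used as in \cite{KS}, and the device of treating the conditional value of a constraint as a state variable is familiar from \cite{BET}. Lemma \ref{LemT} is a recession argument of the kind found in \cite{KS,PPR}.

The models and the results are in \S\ref{Model}, and the proofs in \S\ref{Proofs}. Uniqueness and numerical construction are not considered.

\section{The model and main results}
\label{Model}
\subsection{General non-linear model}
Business is written at the dates $0,\ldots,\bar T,$ and all flows end at a date $T^*>\bar T.$ We fix any probability space $(\Omega,\F,P)$ and any filtration $\{\emptyset,\Omega\}=\F_0\subset\cdots\subset\F_{T^*}=\F.$ Inequalities between vectors are componentwise, $V$ denotes the variance, and $C$ denotes various finite constants.

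An {\em $\F_t$-random function} on a closed subset of a Euclidean space is a function of $(\omega,y)$ that is jointly measurable for $\F_t$ and the Borel sets. It is called continuous, lower semicontinuous (l.s.c.) or upper semicontinuous if it is so in $y$ for each $\omega.$ A family of random vectors $X$ is {\em bounded in probability} if $\sup_X P(|X|>r)\to0$ as $r\to\infty.$

The subsidiary $S^{(j)}$ has $N^{(j)}$ types of contracts. The $\F_t$-measurable vector $u^{(j)}(k,t)\in\R^{N^{(j)}}$ gives the results, accumulated up to $t,$ of the unit contracts written at $k.$ It vanishes for $t\le k.$ The accumulated result of the run-off is an adapted process $R^{(j)}$ with $R^{(j)}(0)=0.$

A {\em strategy} is an adapted process $x=(\eta,\beta,\vec K),$ whose components are:
\begin{itemize}
\item $v_1$) the underwriting levels $\eta^{(j)}(t)\in\R_+^{N^{(j)}},$ equal to $0$ for $t>\bar T$;
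\item $v_2$) the indicators $\beta^{(j)}(t)\in\{0,1\},$ equal to $1$ if $S^{(j)}$ has ceased writing;
\item $v_3$) the equities $K^{(j)}(t)\in\R.$
\end{itemize}
Its paths lie in a closed subset $\mathbb X$ of a Euclidean space. With the notation $\Delta U(t)=U(t)-U(t-1),$ the accumulated result of $S^{(j)}$ and the dividend that it pays to $H$ are
\begin{align}
U^{(j)}(t)&=R^{(j)}(t)+\sum_{0\le k\le\bar T}\eta^{(j)}(k)\cdot u^{(j)}(k,t), \label{EqU}\\
D^{(j)}(t)&=K^{(j)}(t-1)+\Delta U^{(j)}(t)-K^{(j)}(t),\qquad t\ge1. \label{EqD}
\end{align}
Without superscript, $U,$ $R,$ $K$ and $D$ denote sums over $j,$ while $\eta$ and $u$ denote the vectors formed by all $N=\sum_jN^{(j)}$ components.

The data are:
\begin{itemize}
\item $d_1$) the initial equity $K_0\ge0$ of $H,$ and the initial state $\beta_0$;
\item $d_2$) the dividend rule of $H,$ given by continuous $\F_t$-random functions $f_t$ on $\R^t$;
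\item $d_3$) the solvency margins $m^{(j)}(t),$ which are continuous $\F_t$-random functions of $\eta(0),\ldots,\eta(t)$; we put $Y^{(j)}(t)=K^{(j)}(t)-m^{(j)}(t)$;
\item $d_4$) the market limits $\underline c^{(j)}_i(t)\in[0,\infty[$ and $\overline c^{(j)}_i(t)\in[0,\infty],$ which are respectively lower and upper semicontinuous $\F_t$-random functions of $(\eta(s),\beta(s))_{s\le t}$;
\item $d_5$) closed sets $\mathbb S(\omega)\subset\mathbb X,$ and finitely many dates $t_\alpha$ and l.s.c. $\F$-random functions $g_\alpha$ from $\mathbb X$ to $]-\infty,\infty].$ We require $g_\alpha\ge-C\Lambda,$ where
\[\Lambda=\ell+\sum_t(|U(t)|+|K(t)|)\]
and $\ell\ge0$ is a given continuous $\F$-random function on $\mathbb X.$
\end{itemize}
The constraints, imposed for all $i,$ $j,$ $\alpha$ and all dates at which they make sense, are:
\begin{itemize}
\item $c_0$) $E(\Lambda(x))<\infty$;
\item $c_1$) $K(0)=K_0$ and $\beta(0)=\beta_0$;
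\item $c_2$) $D(t)=f_t(\Delta U(1),\ldots,\Delta U(t))$;
\item $c_3$) $E(\Delta U(t+1))\ge c(t)E(K(t)),$ where $c(t)\ge0$ is given;
\item $c_4$) $P(\min_{s\le t}K(s)<0)\le\epsilon(t)$;
\item $c_5$) $x(\omega)\in\mathbb S(\omega)$ and $E(g_\alpha(x)|\F_{t_\alpha})\le0,$ a.s.;
\item $c_6$) for $t\le\bar T$: $\underline c^{(j)}_i(t)\le\eta^{(j)}_i(t)\le\overline c^{(j)}_i(t)$ where $\beta^{(j)}(t)=0,$ and $\eta^{(j)}(t)=0$ where $\beta^{(j)}(t)=1$;
\item $c_7$) $P(\min_{s\le t}Y^{(j)}(s)<0)\le\epsilon^{(j)}(t)$;
\item $c_8$) $\Delta\beta^{(j)}(t)\ge0,$ $(1-\beta^{(j)}(t))Y^{(j)}(t-1)\ge0$ and $\Delta\beta^{(j)}(t)\,Y^{(j)}(t-1)\le0.$
\end{itemize}
The tolerances $\epsilon(t)$ and $\epsilon^{(j)}(t)$ are arbitrary numbers in $[0,1].$ Let $\C_c$ be the set of strategies that satisfy ($c_0$)--($c_8$), and let $J(x)=E(U(T^*)).$ The problem is to find $\hat x\in\C_c$ with
\begin{equation}\label{EqN}
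J(\hat x)=\sup_{x\in\C_c}J(x).
\end{equation}

\begin{remark}\label{RmM}
The final state $\tau_f$ of \cite{T} is our $\beta^{(j)}=1.$ By (\ref{EqD}), choosing $\vec K$ is the same as choosing the initial equities and the dividends, which are the variables of \cite{T}. Under ($c_8$) an active subsidiary stops after a date where $Y^{(j)}<0,$ continues if $Y^{(j)}>0,$ and may do either if $Y^{(j)}=0.$ Stopping is final. The wording in \cite{T} would also oblige a subsidiary that stopped at $Y^{(j)}=0$ to resume if $Y^{(j)}$ later becomes positive.

Constraint ($c_5$) covers all closed pathwise restrictions, such as $D^{(l)}=0.$ It also covers the conditional ROE constraint $E(\Delta U(t+1)|\F_t)\ge c(t)K(t),$ proposed in \cite{T}, and one-year requirements such as $P(Y^{(j)}(t+1)<0,\ \beta^{(j)}(t+1)=0\,|\,\F_t)\le\epsilon.$ In these cases $\ell$ can be taken constant.
\end{remark}

We use the following hypotheses:
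\begin{itemize}
\item $h_1$) $\ell(x)$ is uniformly integrable over the admissible strategies. (This is automatic if $\ell$ is constant.)
\item $h_2$) Finite market: there is a random variable $\zeta$ such that $|\eta|\le\zeta$ for all admissible strategies, and all $\zeta|u(k,t)|$ and $R^{(j)}(t)$ are integrable. Moreover $|f_t(y)|\le\zeta'+C|y|,$ with $\zeta'$ integrable.
\item $h_3$) Transfers are free or limited: there is a set $I\subset\{1,\ldots,\aleph\},$ possibly empty, with two properties. The data $\mathbb S,$ $g_\alpha$ and $\ell$ involve the $K^{(j)}(t),$ $j\in I,$ only through the sums $\sum_{j\in I}K^{(j)}(t)$ and the signs of the $Y^{(j)}(t).$ For $j\notin I,$ the $K^{(j)}(t)$ are bounded in probability on $\C_c.$
\end{itemize}

\begin{theorem}\label{ThN}
If ($h_1$), ($h_2$) and ($h_3$) hold and $\C_c$ is non-empty, then problem (\ref{EqN}) has a solution.

Suppose in addition that $\zeta,$ $\zeta',$ $\zeta|u(k,t)|$ and $R^{(j)}(t)$ are in $L^2,$ and that the margins and the $K^{(j)}(t),$ $j\notin I,$ are bounded in $L^2$ on $\C_c.$ Then there is a solution whose underwriting levels, equities and dividends are in $L^2,$ as required in \cite{T}.
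\end{theorem}

\begin{remark}\label{RmN}
The bound $|\eta|\le\zeta$ holds with a constant $\zeta$ for the usual limits $\overline c^{(j)}_i(t)\le C(1+\sum_{s<t}|\eta(s)|).$ The claims then only need a finite mean. Hypothesis ($h_3$) holds, with $I=\{1,\ldots,\aleph\},$ if ($c_5$) is void. Its second part holds under ($h_2$) if all $\epsilon^{(j)}(0)<1$ and $\mathbb S$ bounds the $|D^{(j)}(t)|,$ $j\notin I,$ by a fixed random variable. Indeed the numbers $Y^{(j)}(0)$ are then non-negative with bounded sum, and (\ref{EqD}) does the rest.
\end{remark}

\subsection{General quadratic model}
In this model ($c_4$) and ($c_7$) are replaced by the following constraints, whose right hand sides are given non-negative numbers:
\begin{itemize}
\item $c_4'$) $K(t)\in L^2,$ $V(K(t))\le v(t)$ and $E(K(t))\ge e(t)$;
\item $c_7'$) $Y^{(j)}(t)\in L^2,$ $V(Y^{(j)}(t))\le v^{(j)}(t)$ and $E(Y^{(j)}(t))\ge e^{(j)}(t).$
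\end{itemize}
Let $\C_{c'}$ be the resulting admissible set. The problem is to find $\hat x\in\C_{c'}$ with
\begin{equation}\label{EqQ}
J(\hat x)=\sup_{x\in\C_{c'}}J(x).
\end{equation}
Since ($c_4$) and ($c_7$) have the form ($c_5$), they may be kept alongside ($c_4'$) and ($c_7'$).

Let $U^0(t,\eta)=\sum_k\eta(k)\cdot u(k,t)$ be the result of the new business. We call a contract of type $i$ and date $k$ {\em limited} if $\eta_i(k)$ is bounded in probability on $\C_{c'}.$ This is so, for instance, if its upper market limit is at most a fixed finite random variable. The hypotheses are:
\begin{itemize}
\item $h_4$) No risk-free portfolio: if an adapted $\eta\ge0$ vanishes on the limited contracts, and every $\Delta U^0(t,\eta)$ is a.s. equal to a non-negative constant, then $\eta=0.$
\item $h_5$) The dividends do not absorb all the risk: on $\C_{c'}$ we have $V(U(t))\le C(1+\sum_sV(K(s)))$ for all $t.$
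\end{itemize}

\begin{theorem}\label{ThQ}
If ($h_1$), ($h_4$) and ($h_5$) hold and $\C_{c'}$ is non-empty, then problem (\ref{EqQ}) has a solution.
\end{theorem}

\begin{remark}\label{RmQ}
Hypothesis ($h_4$) holds if every new portfolio can lose money in its first year, that is, if $P(a\cdot u(k,k+1)<0)>0$ for every non-zero $\F_k$-measurable $a\ge0.$ To see this, look at the first date at which $\eta\ne0.$ Nothing is then asked of the later development of the claims, or of their dependence across years and subsidiaries.

The hypothesis is close to necessary. Take one subsidiary, with no run-off, dividends, margins, market limits or supplementary constraints, and with $c(t)=0$ and $e(t),e^{(1)}(t)\le K_0.$ If $\eta$ violates ($h_4$), then all its positive multiples are admissible. The value is therefore infinite, unless all the results of $\eta$ vanish.

Hypothesis ($h_5$) holds if the $f_t$ are non-random and, for some $\gamma<1,$
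\begin{equation}\label{EqLip}
|f_t(y)-f_t(y')|\le\gamma|y_t-y_t'|+C\sum_{s<t}|y_s-y_s'|.
\end{equation}
This includes the rule $D(t)=\gamma(\Delta U(t)-b)^+$ proposed in \cite{T}.
\end{remark}

In Theorem \ref{ThQ} the underwriting levels are not required to be in $L^2.$ To work in the class used in \cite{T}, we put
\[\G_k=\F_k\vee\sigma(u(l,T^*):l<k),\qquad \tilde u(k)=u(k,T^*)-E(u(k,T^*)|\G_k),\]
and introduce:
\begin{itemize}
\item $h_6$) $R^{(j)}(t)\in L^2,$ $E(|u(k,t)|^2|\F_k)\le C,$ and $\ell\le\zeta+C|x|$ with $\zeta$ integrable. The margins and the dividends of $H$ are bounded in $L^2$ on $L^2$-bounded sets of portfolios. For some $\gamma<1,$ every $x\in\C_{c'}\cap L^2$ satisfies $V(\sum_sD(s))\le\gamma^2V(U(T^*)).$
\item $h_7$) There is $\kappa>0$ such that $E((a\cdot\tilde u(k))^2|\F_k)\ge\kappa|a|^2$ for all $a\in\R_+^N$ and $k\le\bar T.$
\end{itemize}

\begin{theorem}\label{ThL}
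If ($h_6$) and ($h_7$) hold, then $\C_{c'}\cap L^2$ is bounded in $L^2.$ If this set is non-empty, then $J$ attains its supremum on it.
\end{theorem}

\begin{remark}\label{RmL}
Apart from the condition on $\ell,$ the assumptions in ($h_6$) are made in \cite{T}. Suppose that the independence hypotheses of \cite{T} are read jointly, so that $u(k,T^*)$ is independent of $\G_k.$ The covariance matrix of $\tilde u(k)$ given $\F_k$ is then constant, and it is block diagonal with positive definite blocks. So ($h_7$) holds, and Theorem \ref{ThL} contains the amended form of Theorem 2.5 of \cite{T}. In turn ($h_7$) implies ($h_4$): at the last date $k$ at which $\eta\neq0,$ the variable $\eta(k)\cdot u(k,T^*)$ would be $\G_k$-measurable, which would give $\eta(k)\cdot\tilde u(k)=0.$
\end{remark}

\subsection{Basic compactness results}
We call a family of strategies {\em tame} if it is bounded in probability and the variables $\Lambda(x)$ are uniformly integrable. The next theorem needs none of ($h_1$)--($h_7$).

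\begin{theorem}\label{ThC}
Let $\C$ be $\C_c$ or $\C_{c'},$ and let $(x_n)$ be a tame sequence in $\C.$ There is $\hat x\in\C$ such that $\hat x(\omega)$ is a cluster point of $(x_n(\omega))$ for almost every $\omega,$ and
\[J(\hat x)\ge\limsup_nJ(x_n),\qquad E(|\hat x|^2)\le\sup_nE(|x_n|^2).\]
Consequently, each of the problems (\ref{EqN}) and (\ref{EqQ}) has a solution if and only if it has a tame maximizing sequence.
\end{theorem}

It follows from a Fatou lemma in which the insurance model plays no role.

\begin{theorem}\label{ThF}
Let $(x_n)$ be a sequence of adapted processes with values in a Euclidean space, bounded in probability. Let $(Z_n)$ be a sequence of random vectors in $\R^d,$ bounded in $L^1,$ whose negative parts are uniformly integrable. Put $M_n(t)=E(Z_n|\F_t).$ Then there are an adapted process $\hat x$ and a componentwise supermartingale $M$ such that, for almost every $\omega,$ the path $(\hat x,M)(\omega)$ is a cluster point of the paths $(x_n,M_n)(\omega).$

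In particular, let $Z_n=G(x_n),$ where the components of $G$ are l.s.c. $\F$-random functions. Then $G(\hat x)^+$ is integrable and, componentwise,
\begin{equation}\label{EqF}
E(G(\hat x)|\F_t)\le\limsup_nE(G(x_n)|\F_t)\quad\text{a.s.},\qquad 0\le t\le T^*.
\end{equation}
\end{theorem}

The last result explains our departures from \cite{T}.

\begin{proposition}\label{PrE}
There are data that satisfy the hypotheses of Theorem 2.5 of \cite{T}, and for which the quadratic problem of \cite{T} has no solution. Any one of the following can be the cause:
\begin{itemize}
\item i) one supplementary constraint on the law of $\eta$;
\item ii) final results that are pairwise, but not jointly, independent;
\item iii) a margin that is continuous in distribution, but not path by path;
\item iv) the obligation to resume business described in Remark \ref{RmM}.
\end{itemize}
Moreover, the family $(g_\alpha)$ in ($d_5$) cannot be allowed to be countably infinite, and the bound on $\eta$ in ($h_2$) cannot be dropped.
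\end{proposition}

\section{Proofs}
\label{Proofs}
We quote two classical results.

{\em Fatou's lemma in several dimensions} \cite{B}. Let $(X_k)$ be integrable random vectors whose negative parts are uniformly integrable and whose expectations converge. Then there is an integrable $X,$ which is a.s. a cluster point of $(X_k),$ with $E(X)\le\lim_kE(X_k).$

{\em Measurable selection} \cite{Au}. Let $\G\subset\F$ be a $\sigma$-algebra, let $\mathbb Y$ be a Polish space, and let $\Gamma\in\G\otimes\mathcal B(\mathbb Y)$ have non-empty sections for almost all $\omega.$ Then there is a $\G$-measurable $\tau$ with $(\omega,\tau(\omega))\in\Gamma$ a.s.

We also use three elementary facts.
\begin{itemize}
\item $p_1$) A continuous random function maps a family bounded in probability to a family bounded in probability. Indeed, its supremum on a ball is a finite random variable.
\item $p_2$) A family of real random variables that is bounded in probability and has bounded variances is bounded in $L^2.$ Indeed, the constants $E(X)=X-(X-E(X))$ are bounded in probability.
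\item $p_3$) Let $X_k$ and $X$ be $\G$-measurable random vectors, with $X$ a.s. a cluster point of $(X_k).$ The indices $k_i=\min\{k>k_{i-1}:|X_k-X|\le1/i\}$ are $\G$-measurable, and $X_{k_i}\to X$ a.s. (On the exceptional null set we take $k_i=i.$) Applying this to the lower limit of each coordinate in turn, we see that an a.s. bounded sequence $(X_k)$ converges a.s. along some $\G$-measurable subsequence.
\end{itemize}

Let $\psi:\R_+\to\R_+$ be convex and non-decreasing, with $\psi(r)/r\to\infty$ as $r\to\infty.$ The set
\[Q=\{(z,a)\in\R^d\times\R:\psi(|z^-|)\le a\}\]
is closed and convex, because $|z^-|$ is the distance from $z$ to $\R^d_+.$

\begin{lemma}\label{LemF}
Let $\G\subset\mathcal H\subset\F$ be $\sigma$-algebras. Let $W_n$ be integrable $\mathcal H$-measurable random vectors with values in $Q,$ and put $w_n=E(W_n|\G).$ Let $\nu_1<\nu_2<\cdots$ be $\G$-measurable indices such that $w_{\nu_k}\to w$ a.s., where $w$ is $\G$-measurable and integrable. Then there is an integrable $\mathcal H$-measurable $W,$ which is a.s. a cluster point of $(W_{\nu_k}),$ with $E(W|\G)\le w.$
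\end{lemma}
Proof: The sequence $\Xi=(W_{\nu_k})_k$ is a random element of the Polish space $Q^\N.$ Let $\mu_\omega$ be a regular conditional law of $\Xi$ given $\G.$ For every non-negative $\G\otimes\mathcal B(Q^\N)$-measurable $F$ we have
\begin{equation}\label{EqDis}
E(F(\cdot,\Xi)|\G)(\omega)=\int F(\omega,s)\,\mu_\omega(ds)\quad\text{a.s.}
\end{equation}
Splitting $\Omega$ into the sets $\{\nu_k=n\}\in\G,$ we find that, for almost every $\omega,$ each coordinate $s_k$ is $\mu_\omega$-integrable with mean $w_{\nu_k}(\omega).$ These means converge. By the definition of $Q,$ the negative parts of the $s_k$ are therefore uniformly integrable for $\mu_\omega.$ Fatou's lemma in several dimensions gives, for almost every $\omega,$ a Borel function $\varphi:Q^\N\to\R^{d+1}$ such that
\begin{equation}\label{EqSel}
\int\liminf_k|s_k-\varphi(s)|\,\mu_\omega(ds)=0,\quad\int|\varphi|\,d\mu_\omega<\infty,\quad\int\varphi\,d\mu_\omega\le w(\omega).
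\end{equation}

We now choose $\varphi$ measurably in $\omega.$ Let $\varphi_1,\varphi_2,\ldots$ enumerate the simple functions with values in $\mathbb Q^{d+1}$ over a countable algebra that generates $\mathcal B(Q^\N).$ For $\tau\in\N^\N,$ let $\Phi(\tau,s)=\lim_i\varphi_{\tau_i}(s)$ if this limit exists, and $\Phi(\tau,s)=0$ otherwise. The function $\Phi$ is Borel. For every probability $\mu$ the $\varphi_i$ are dense in $L^1(\mu),$ so every $\mu$-integrable function is $\mu$-a.e. equal to some $\Phi(\tau,\cdot).$

Let $\Gamma$ be the set of $(\omega,\tau)$ for which $\varphi=\Phi(\tau,\cdot)$ satisfies (\ref{EqSel}). It belongs to $\G\otimes\mathcal B(\N^\N),$ and almost all its sections are non-empty. Let $\tau(\omega)$ be a $\G$-measurable selection, and put $W=\Phi(\tau,\Xi).$

By (\ref{EqDis}) and (\ref{EqSel}), $W$ is a.s. a cluster point of $(W_{\nu_k}),$ so that $W\in Q$ a.s., and $E(W^+|\G)\le w+E(W^-|\G).$ The last component of $W$ is non-negative, hence integrable by this inequality. The definition of $Q$ then shows that $W^-$ is integrable, and the inequality shows that $W^+$ is integrable too. This proves the lemma. \\

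\noindent\textbf{Proof of Theorem \ref{ThF}}
Choose $r_i\uparrow\infty$ with $\sup_nP(|x_n|>r_i)\le2^{-i},$ where $|x_n|$ is the norm of the whole path. Let $\phi(r)$ be the number of $i$ with $r_i<r.$ Then $\phi$ is non-decreasing, it tends to infinity, and $E(\phi(|x_n|))\le1.$ By the theorem of de la Vall\'ee Poussin we can choose $\psi$ as above with $\sup_nE(\psi(|Z_n^-|))<\infty.$ Put
\[A_n(t)=E\big(\phi(|x_n|)+\psi(|Z_n^-|)\,\big|\,\F_t\big),\qquad W_n(t)=(M_n(t),A_n(t)).\]
Each $W_n$ is a martingale. It takes its values in $Q,$ by Jensen's inequality, and
\begin{equation}\label{EqB}
\phi(|x_n(t)|)\le A_n(t).
\end{equation}

By induction on $t,$ we construct strictly increasing $\F_t$-measurable indices $(\nu^t_k)_k$ and $\F_t$-measurable vectors $\hat x(t)$ and $W(t),$ with $W(t)$ integrable, such that
\begin{equation}\label{EqI}
(x_{\nu^t_k}(t),W_{\nu^t_k}(t))\to(\hat x(t),W(t))\quad\text{a.s. as }k\to\infty.
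\end{equation}
Moreover $\nu^{t+1}$ will be a subsequence of $\nu^t,$ and $E(W(t+1)|\F_t)\le W(t).$

For $t=0$ the vectors $(x_n(0),W_n(0))$ are non-random and bounded, so a subsequence converges. Suppose that the construction has been made up to $t.$ Apply Lemma \ref{LemF} to the vectors $W_n(t+1),$ with $\G=\F_t,$ $\mathcal H=\F_{t+1},$ $\nu=\nu^t$ and $w=W(t).$ It gives an integrable $W(t+1),$ with $E(W(t+1)|\F_t)\le W(t),$ which is a.s. a cluster point of $(W_{\nu^t_k}(t+1))_k.$ By ($p_3$), $W_n(t+1)$ converges to $W(t+1)$ along an $\F_{t+1}$-measurable subsequence of $\nu^t.$ Along this subsequence $x_n(t+1)$ is a.s. bounded, by (\ref{EqB}). A second use of ($p_3$) gives $\nu^{t+1}$ and $\hat x(t+1).$

Let $M$ consist of the first $d$ components of $W.$ It is a supermartingale. As $\nu^{T^*}$ is a subsequence of every $\nu^t,$ (\ref{EqI}) shows that the whole path $(x_n,M_n)$ converges a.s. to $(\hat x,M)$ along $\nu^{T^*}.$

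If $Z_n=G(x_n),$ then $M_n(T^*)=G(x_n),$ and lower semicontinuity gives $G(\hat x)\le M(T^*).$ Hence $G(\hat x)^+$ is integrable and $E(G(\hat x)|\F_t)\le M(t).$ Since $M(t)$ is a cluster point of $(M_n(t)),$ we obtain (\ref{EqF}). \\

\noindent\textbf{Proof of Theorem \ref{ThC}}
Passing to a subsequence, we may suppose that $J(x_n)$ converges to its upper limit. We list the components of a random function $G$ on $\mathbb X.$ In both models we take
\[-U(T^*),\qquad\Lambda,\qquad c(t)K(t)-\Delta U(t+1),\qquad g_\alpha.\]
We add $|x|^2$ if $\sup_nE(|x_n|^2)<\infty.$ In the non-linear model we add the indicators of the sets $\{\min_{s\le t}K(s)<0\}$ and $\{\min_{s\le t}Y^{(j)}(s)<0\}.$ For each $\omega$ these sets are open in $\mathbb X,$ so their indicators are l.s.c.

In the quadratic model, let $X$ be any of the continuous random functions $K(t)$ and $Y^{(j)}(t).$ By ($p_1$) and ($p_2$), $X(x_n)$ is bounded in $L^2.$ After a further extraction, $E(X(x_n))$ converges to a number $b_X,$ for each such $X.$ We add the components $-X$ and $(X-b_X)^2.$

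All components of $G$ are l.s.c. The negative parts of $G(x_n)$ are uniformly integrable, since each is bounded by $C\Lambda(x_n)$ or is bounded in $L^2.$ The sequence $G(x_n)$ is bounded in $L^1$; for $g_\alpha$ this follows from $E(g_\alpha(x_n))\le0.$ Let $\hat x$ be given by Theorem \ref{ThF}.

For each $\omega,$ the constraints ($c_1$), ($c_2$), ($c_6$), ($c_8$) and the first part of ($c_5$) define a closed subset of $\mathbb X.$ For ($c_6$) this uses ($d_4$) and the fact that $\beta$ is eventually constant along a convergent sequence. Almost surely this closed set contains all the $x_n(\omega),$ hence also $\hat x(\omega).$

Inequality (\ref{EqF}) with $t=0$ gives ($c_0$), ($c_3$), the two inequalities of the theorem and, in the non-linear model, ($c_4$) and ($c_7$). With $t=t_\alpha$ it gives the second part of ($c_5$). In the quadratic model it gives $X(\hat x)\in L^2,$ $E(X(\hat x))\ge b_X$ and
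\[V(X(\hat x))\le E((X(\hat x)-b_X)^2)\le\limsup_nE((X(x_n)-b_X)^2)=\limsup_nV(X(x_n)).\]
So ($c_4'$) and ($c_7'$) hold. Thus $\hat x\in\C.$

If $(x_n)$ is maximizing, then $\hat x$ is a solution. Conversely, a solution defines a constant maximizing sequence, which is tame by ($c_0$). \\

\noindent\textbf{Proof of Theorem \ref{ThN}}
By (\ref{EqD}), ($c_1$) and ($c_2$), every admissible strategy satisfies
\begin{equation}\label{EqK}
K(t)=K_0+U(t)-\sum_{1\le s\le t}f_s(\Delta U(1),\ldots,\Delta U(s)).
\end{equation}
By ($h_2$), all the $U^{(j)}(t)$ and $K(t)$ are dominated on $\C_c$ by one integrable random variable. With ($h_1$), it follows that $\Lambda$ is uniformly integrable on $\C_c.$ The portfolios are bounded in probability, and so are the margins, by ($p_1$).

The equities $K^{(j)},$ $j\in I,$ may be unbounded, so we reallocate them. Fix $x\in\C_c$ and a date $t,$ which we omit from the notation. Put
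\[p=\sum_{j\in I}(Y^{(j)})^+,\qquad q=\sum_{j\in I}(Y^{(j)})^-,\qquad\rho=(\min(p,q)-1)^+.\]
For $j\in I,$ with the convention $0/0=0,$ let
\[\tilde Y^{(j)}=(1-\rho/p)(Y^{(j)})^+-(1-\rho/q)(Y^{(j)})^-,\qquad\tilde K^{(j)}=m^{(j)}+\tilde Y^{(j)}.\]
These variables are $\F_t$-measurable. Both factors in parentheses are strictly positive, so $\tilde Y^{(j)}$ has the same sign as $Y^{(j)}.$ Moreover
\begin{equation}\label{EqR}
\sum_{j\in I}\tilde Y^{(j)}=p-q,\qquad\sum_{j\in I}|\tilde Y^{(j)}|=p+q-2\rho\le|p-q|+2.
\end{equation}

Let $\tilde x$ be obtained from $x$ by replacing $K^{(j)}$ by $\tilde K^{(j)}$ for all $j\in I$ and all dates. The constraints involve these equities only through their sum and the signs of the $Y^{(j)}$; for ($c_0$) and ($c_5$) this is ($h_3$). Hence $\tilde x\in\C_c,$ and clearly $J(\tilde x)=J(x).$ Finally,
\begin{equation}\label{EqR2}
p-q=K-\sum_{j\notin I}K^{(j)}-\sum_{j\in I}m^{(j)}
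\end{equation}
is bounded in probability on $\C_c.$ By (\ref{EqR}), the family $\{\tilde x:x\in\C_c\}$ is tame. It contains a maximizing sequence, so Theorem \ref{ThC} gives a solution $\hat x.$

Under the additional assumptions, (\ref{EqK}), (\ref{EqR}) and (\ref{EqR2}) show that this family is bounded in $L^2.$ Then $\hat x\in L^2$ by Theorem \ref{ThC}, and the dividends are in $L^2$ by (\ref{EqU}) and (\ref{EqD}). \\

For the quadratic model we must bound the portfolios by means of their results.

\begin{lemma}\label{LemT}
For $0\le k\le\bar T,$ let $\mathbb K_k$ be a closed cone containing $0$ in a Euclidean space, and let $B_k$ be a random linear map from this space to $\R^d.$ Let $\mathcal Z$ be the set of adapted processes with $z(k)\in\mathbb K_k,$ and put $Bz=\sum_kB_kz(k).$ Suppose that $z=0$ is the only element of $\mathcal Z$ with $Bz=0$ a.s. Then every subset of $\mathcal Z$ on which $Bz$ is bounded in probability is itself bounded in probability.
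\end{lemma}
Proof: We prove the claim for sets of processes that vanish before the date $k,$ by descending induction on $k.$ It is trivial for $k=\bar T+1.$ Assume it for $k+1,$ and consider such a set for $k.$

Suppose that $z(k)$ is not bounded in probability on this set. Then there are $\delta>0$ and elements $z_n$ of the set such that the events $\Omega_n=\{|z_n(k)|\ge n\}$ have probability at least $\delta.$ Put $y_n=z_n/|z_n(k)|$ on $\Omega_n,$ and $y_n=0$ elsewhere. Since $z_n$ vanishes before $k$ and $\Omega_n\in\F_k,$ we have $y_n\in\mathcal Z.$ Also $|By_n|\le|Bz_n|/n,$ so after an extraction $By_n\to0$ a.s.

As $|y_n(k)|\le1,$ the sums $\sum_{s>k}B_sy_n(s)$ are bounded in probability. By the induction hypothesis, so is $(y_n).$ Theorem \ref{ThF}, with $G(y)=-|y(k)|,$ gives an adapted cluster point $y$ of $(y_n)$ with $E(|y(k)|)\ge\delta.$ But $y\in\mathcal Z$ and $By=0$ a.s., which is a contradiction.

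Hence $z(k)$ is bounded in probability, and then so is $\sum_{s>k}B_sz(s).$ The induction hypothesis bounds the remaining components. \\

\noindent\textbf{Proof of Theorem \ref{ThQ}}
By Theorem \ref{ThC}, it is enough to prove that $\C_{c'}$ is tame. All bounds below are uniform on $\C_{c'}.$

By ($c_4'$) and ($h_5$), the variances of the $U(t)$ are bounded. By ($c_3$) and ($c_4'$), the numbers $a(t)=E(\Delta U(t))$ are non-negative. Write $\eta=\eta'+\eta'',$ where $\eta''$ is the part on the limited contracts. Then
\[\Delta U^0(t,\eta')-a(t)=(\Delta U(t)-a(t))-\Delta R(t)-\Delta U^0(t,\eta'')\]
is bounded in probability. We apply Lemma \ref{LemT} with
\[z(0)=(a,\eta'(0)),\qquad z(k)=\eta'(k)\ \text{ for }k\ge1,\qquad Bz=(\Delta U^0(t,\eta')-a(t))_{1\le t\le T^*}.\]
The cones consist of the non-negative vectors that vanish on the limited contracts. The hypothesis of the lemma is ($h_4$). Thus $\eta$ is bounded in probability.

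By ($p_1$) and (\ref{EqK}), so are $U(t),$ $K(t)$ and $m^{(j)}(t).$ By ($p_2$), $U(t)$ and $K(t)$ are bounded in $L^2.$ With ($h_1$), this shows that $\Lambda$ is uniformly integrable.

It remains to bound the individual equities. The sum
\[\sum_jY^{(j)}(t)=K(t)-\sum_jm^{(j)}(t)\]
is bounded in probability, and its variance is bounded by ($c_7'$). Its mean is therefore bounded, by ($p_2$). Each $E(Y^{(j)}(t))$ is non-negative, hence bounded. So $Y^{(j)}(t)$ is bounded in $L^2,$ and $K^{(j)}(t)=Y^{(j)}(t)+m^{(j)}(t)$ is bounded in probability. This proves the theorem. \\

\noindent\textbf{Proof that (\ref{EqLip}) implies ($h_5$)}
Let $y=(\Delta U(t))_t$ and $z=(\Delta K(t))_t,$ so that $z_t=y_t-f_t(y_1,\ldots,y_t)$ by (\ref{EqK}). Let $(y',z')$ be an independent copy of $(y,z).$ Then
\[(1-\gamma)|y_t-y_t'|\le|z_t-z_t'|+C\sum_{s<t}|y_s-y_s'|,\]
and induction on $t$ gives $|y-y'|\le C|z-z'|.$ Squaring and taking expectations, we get $\sum_tV(\Delta U(t))\le C\sum_tV(\Delta K(t)),$ which implies ($h_5$). \\

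\noindent\textbf{Proof of Theorem \ref{ThL}}
Let $x\in\C_{c'}\cap L^2,$ and write $\|\cdot\|$ for the norm of $L^2.$ Conditioning on $\F_k$ and using ($h_6$), we obtain
\begin{equation}\label{EqUp}
\|\eta^{(j)}(k)\cdot u^{(j)}(k,t)\|\le C\|\eta(k)\|.
\end{equation}
In particular $U(T^*)\in L^2.$ By (\ref{EqK}) and ($h_6$), $(1-\gamma)V(U(T^*))^{1/2}\le v(T^*)^{1/2}.$

Put $X_k=\sum_{l\le k}\eta(l)\cdot u(l,T^*)$ and $X_{-1}=0.$ Since $X_{\bar T}=U(T^*)-R(T^*),$ the variance of $X_{\bar T}$ is bounded uniformly in $x.$ Both $X_{k-1}$ and $\eta(k)$ are $\G_k$-measurable. Hence, by ($h_7$),
\[V(X_k)\ge\|X_k-E(X_k|\G_k)\|^2=\|\eta(k)\cdot\tilde u(k)\|^2\ge\kappa\|\eta(k)\|^2.\]
By (\ref{EqUp}), $V(X_{k-1})^{1/2}\le V(X_k)^{1/2}+C\|\eta(k)\|.$ Descending induction on $k$ now bounds all the $\|\eta(k)\|,$ uniformly in $x.$

It follows from (\ref{EqUp}), ($h_6$) and (\ref{EqK}) that $U^{(j)}(t),$ $m^{(j)}(t)$ and $K(t)$ are bounded in $L^2.$ As in the proof of Theorem \ref{ThQ}, $Y^{(j)}(t)$ is bounded in $L^2,$ hence so is $K^{(j)}(t).$ Thus $\C_{c'}\cap L^2$ is bounded in $L^2.$ It is tame, because $\ell\le\zeta+C|x|.$ Theorem \ref{ThC}, applied to a sequence that maximizes $J$ on this set, gives a maximizer in the same set. \\

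\noindent\textbf{Proof of Proposition \ref{PrE}}
We take one subsidiary, active at $t=0,$ with $K_0=1,$ no run-off, $D=0$ and $c(t)=0.$ Thus $K=1+U.$ All lower bounds on means equal $1,$ and all variance bounds equal a number $v.$ Unless otherwise stated, $N=1,$ the margin is zero, ($c_5$) is void, and the filtration is generated by the unit results. Unit results that are not listed are zero. The $\varepsilon_i$ are independent symmetric signs. In each example the hypotheses of \cite{T} are checked by inspection.

{\em (i)} Let $\bar T=1,$ $T^*=2,$ $N=2$ and $v=3/4.$ Let $\chi$ be uniform on $[0,1]$ and independent of the signs, and put
\[u(0,1)=(1-\chi,0),\quad u(0,2)=(1-\chi,\varepsilon_3),\quad u(1,2)=(1+\varepsilon_1,\varepsilon_2).\]
Then $\F_1=\sigma(\chi).$ The market limits are $\eta(0)=(a,0)$ with $1\le a\le2,$ and $\eta(1)=(y_1,y_2)\in[0,1]^2.$ We require that $\eta(1)$ be uniform on the square. This is the constraint $F\le0,$ where $F$ is the Prokhorov distance from the law of $\eta(1)$ to the uniform law, and $F$ is continuous in distribution. We have
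\[J=\frac{a+1}2,\qquad V(K(2))=\frac23+\frac{(a-1)^2}{12}+aE((y_1-\chi)^2),\]
and only the bound on this variance restricts $a.$

Every $a<2$ is feasible. Give the first $n$ binary digits of $\chi$ to $y_1,$ and the remaining digits alternately to $y_2$ and $y_1.$ Then $\eta(1)$ is uniform on the square and $|y_1-\chi|\le2^{-n}.$ For $a=2$ we would need $y_1=\chi.$ Then $y_2$ would be a function of $y_1,$ which is impossible. So the supremum is not attained. The constraint on the law is equivalent to countably many moment constraints, and this proves the assertion about ($d_5$).

{\em (ii)} Let $\bar T=2,$ $T^*=3$ and $\F_1=\F_2=\sigma(\varepsilon_1),$ with no market limits, and put
\[u(0,3)=1+\varepsilon_1,\quad u(1,3)=1+\varepsilon_2,\quad u(2,3)=1+\varepsilon_1\varepsilon_2.\]
These variables are pairwise independent, and $u(k,3)$ is independent of $\F_k.$ The portfolio $\eta(0)=n,$ $\eta(1)=\eta(2)=n1_{\{\varepsilon_1=-1\}}$ has $U(1)=U(2)=0$ and $U(3)=2n.$ It is admissible for every $n,$ so the value is infinite.

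{\em (iii)} Let $\bar T=1,$ $T^*=2,$ $v=1,$ $u(0,1)=u(0,2)=1+\varepsilon_1$ and $u(1,2)=\varepsilon_2.$ The limits are $\eta(0)=a\in[0,1]$ and $\eta(1)=0.$ Let $m(0)=0.$ For $t\ge1,$ let $m(t)=\varepsilon_1$ if $a\ne1,$ and $m(t)=-\varepsilon_1$ if $a=1.$ The law of $m$ does not depend on $\eta.$ For $t\geq1,$ the variance of $K(t)-m(t)$ is $(1-a)^2$ if $a<1,$ and it is $4$ if $a=1.$ The feasible values are thus $0\le a<1,$ and $J=a$ has no maximum.

{\em (iv)} Let $\bar T=3,$ $T^*=4$ and $v=100,$ and put $u(0,1)=\varepsilon_1$ and
\[u(0,4)=\varepsilon_1-1,\quad u(1,4)=10+\varepsilon_2,\quad u(2,4)=\varepsilon_3,\quad u(3,4)=\varepsilon_4-1.\]
The limits are $\eta(0)=a\in[1,2]$ and, while the subsidiary is active, $\eta(1)=\eta(3)=1$ and $\eta(2)=0.$ Then $K(1)=1+a\varepsilon_1$ and $K(2)=K(3)=1.$ If $a>1,$ the subsidiary stops at $t=2$ on $\{\varepsilon_1=-1\},$ and $J=19/2-a.$ If $a=1,$ the rule of \cite{T} makes it active at $t=3$ in every state, and $J=8.$ The supremum $17/2$ is not attained.

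Finally, consider the non-linear model with $\bar T=1,$ $T^*=2,$ no market limits and all tolerances equal to $\epsilon>0.$ Let $\F_1$ contain an event $A$ of probability $\epsilon,$ and let $u(1,2)=1+2\varepsilon_1$ be independent of $\F_1.$ The portfolio $\eta(0)=0,$ $\eta(1)=n1_A$ is admissible, and $J=n\epsilon.$ So the value is infinite, and the bound on $\eta$ in ($h_2$) cannot be dropped.

\end{document}
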